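# Likelihood Intervals for Bilinear Functions of Independent Gaussian Means Never Undercover, with Application to Confounder Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A confounder score multiplies two associations, so its influence curve vanishes for a covariate that has neither. Wald intervals can fail at and near such covariates. We prove an inequality that removes this difficulty. For two independent Gaussian vectors with known covariances, the profile likelihood interval for any bilinear function of their means, computed with the ordinary $\chi^2_1$ critical value, has at least its nominal coverage. This holds in every dimension, at every parameter value and at every level.

Splitting the sample in two extends the result to every quadratic function of a Gaussian mean. The interval has no tuning parameter and has the efficient length when the gradient dominates. At any fixed level of at least 75%, its expected length is within a constant factor of the best possible at every parameter value.

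We prove asymptotic versions for U-statistics of order two under a Lyapunov condition, whatever their degeneracy, and for smooth functions of bounded means whose gradient and Hessian do not both vanish. For confounder scores computed from categorical covariates or regression bases of bounded size, under boundedness and nondegeneracy conditions, we obtain asymptotic simultaneous coverage and false discovery rate control for $p$ covariates when $\log p=o(n^{1/5})$.

## 1 Introduction

Observational studies built on administrative databases record far more covariates than an investigator can review. The high-dimensional propensity score algorithm (Schneeweiss et al., 2009) screens them with the bias formula of Bross (1966). Haris and Platt (2021) turned this formula into a parameter defined for any type of covariate and for groups of covariates. They derived its efficient influence curve, and proposed to select a covariate when a Wald test rejects the null value of its score.

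This proposal needs tests and intervals that are reliable for covariates with little or no association with exposure and outcome, since these usually make up most of the list. But the score is a product of two associations. When both vanish, so does the influence curve, and the estimation error is dominated by a quadratic term that is not normal. The same problem arises for indirect effects in mediation analysis, variable importance measures, variance components and kernel distances. At such singular points, Wald and likelihood ratio statistics generally lose their chi-squared limits (Drton, 2009; Drton and Xiao, 2016).

Several remedies exist. One can widen the interval (Verdinelli and Wasserman, 2024), or split the sample so that the linear term cannot vanish (Williamson et al., 2023). Both give a length of order $n^{-1/2}$ at points where the parameter can be estimated faster. Alternatively, one can raise the critical value, by maximizing over a preliminary confidence set (Berger and Boos, 1994) or by using the curvature of the hypothesis (Andrews and Mikusheva, 2016; Kline, Saggio and Sølvsten, 2020). The critical value then depends on the problem and on preliminary choices. A normal approximation is restored when the quadratic term has no dominant eigenvalue (Robins et al., 2016), but this excludes covariates with few levels.

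The closest work concerns likelihood ratios for products. Bei and Navjeevan (2026) give conditions under which the standard chi-squared critical value remains valid under first-order degeneracy, with the product of two scalars as their leading example. We therefore claim no novelty for the scalar case. Hao and Song (2023) study the likelihood ratio test that an inner product of two vectors is zero, and derive its limits at regular points and at the origin.

In this paper we show that, for a bilinear function of two independent Gaussian means, the standard critical value is always valid (Theorem 1). To our knowledge this is new for general bilinear forms in vectors. We then derive intervals for quadratic parameters (Theorem 2), U-statistics (Theorem 3), smooth functions of means (Theorem 4) and confounder scores (Corollary 1), under the conditions stated with each.

Two ideas are borrowed. Conditioning a Gaussian vector so that its conditional mean stays on a given variety was used by Klartag (2018) for complex-analytic sets. Making a quadratic statistic bilinear by splitting the sample is the device behind the cross U-statistics of Kim and Ramdas (2024).

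## 2 A Coverage Inequality for Bilinear Parameters

### 2.1 Motivation

Let $O$ be an outcome and $E\in\{0,1\}$ an exposure, with means $\mu_O$ and $\mu_E$. For a covariate or group of covariates $C_j$, write $\tau_j=\mathbb E(O\mid C_j)$ and $\pi_j=\mathbb E(E\mid C_j)$. The difference and ratio scores of Haris and Platt can be written as

$$
\phi_j=\frac{\operatorname{Cov}(\tau_j,\pi_j)}{\operatorname{Var}(E)},\qquad
\psi_j=\frac{\mu_O+(1-\mu_E)\phi_j}{\mu_O-\mu_E\phi_j}. \tag{1}
$$

The efficient influence curve of $\phi_j$ is

$$
D_j=\frac{(\pi_j-\mu_E)(O-\mu_O)+(\tau_j-\mu_O)(E-\pi_j)-\phi_j(E-\mu_E)^2}{\operatorname{Var}(E)}. \tag{2}
$$

If $C_j$ is independent of $(O,E)$, then $D_j=0$, and asymptotic linearity says nothing about the Wald statistic. The next lemma shows what happens instead. Proofs for this section are in Web Appendix A.

**Lemma 1.** *Let $C_j$ have $K+1$ levels and be independent of $(O,E)$, where $O$ is bounded and $\rho=\operatorname{Corr}(O,E)\in(-1,1)$. Estimate (1) and (2) using sample means within levels. The Wald statistic for $\phi_j=0$ converges in distribution to*

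$$
\frac{U^\top V}{(|U|^2+|V|^2+2\rho\,U^\top V)^{1/2}},
$$

*where $(U_k,V_k)$, $k\le K$, are independent pairs of standard normal variables with correlation $\rho$. If $\rho\ne0$, the limiting rejection probability at any fixed level tends to one as $K\to\infty$.*

Thus a pure noise covariate with many levels is almost always selected. Weak covariates are a problem even with one dimension and independent errors. Let $X\sim N(a,1)$ and $Y\sim N(b,1)$ be independent, with $ab\neq0$. For large $z$, the Wald pivot $|XY-ab|/(X^2+Y^2)^{1/2}$ exceeds $z$ throughout a disc of radius $|ab|/(2z)$. Its tail is therefore at least of order $z^{-2}$, so normal quantiles fail badly at the small levels needed for simultaneous intervals.

### 2.2 The Likelihood Interval

We write $|\cdot|$ for the Euclidean norm, and $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms of a matrix. For a function, $\|\cdot\|$ is the $L^2$ norm. Put $\alpha(z)=2\{1-\Phi(z)\}$, where $\Phi$ is the standard normal distribution function.

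We call a function *bilinear* if it is affine in each of two vector arguments:

$$
F(x,y)=c+l_1^\top x+l_2^\top y+x^\top Ay .
$$

Let $X\sim N(a,\Sigma_1)$ and $Y\sim N(b,\Sigma_2)$ be independent, with known nonsingular covariances and any dimensions. Define

$$
I(z)=\Big\{F\big(X+\Sigma_1^{1/2}u,\;Y+\Sigma_2^{1/2}v\big):\ |u|^2+|v|^2\le z^2\Big\}. \tag{3}
$$

This is the profile likelihood interval: $t\in I(z)$ exactly when the likelihood ratio statistic for $F(a,b)=t$ is at most $z^2$.

**Theorem 1.** *For every bilinear $F$, all $a,b$ and every $z\ge0$,*

$$
P\{F(a,b)\notin I(z)\}\le\alpha(z).
$$

*Equivalently, the likelihood ratio statistic at the true value is stochastically no larger than $\chi^2_1$. For each nonconstant $F$, the supremum of the left side over $(a,b)$ equals $\alpha(z)$.*

So $z=1.96$ gives 95% coverage for every such problem, and no smaller value works for any nonconstant $F$.

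### 2.3 More on the Inequality

Geometrically, Theorem 1 concerns a level set of $F$ passing through the center of a standard Gaussian measure. It says that a neighborhood of this set has at least as much probability as the corresponding neighborhood of a hyperplane through the center. The proof conditions on all but two coordinates, chosen so that the conditional mean remains on the level set. What is left is a rectangular hyperbola in the plane, which we treat by elementary geometry.

A closed form is available for testing $a^\top b=0$ with identity covariances. The test rejects when

$$
\tfrac12\,\big|\,|X+Y|-|X-Y|\,\big|>z .
$$

For scalars this is $\min(|X|,|Y|)>z$, the joint significance test of mediation analysis. Theorem 1 extends the validity of that test to any number of mediators, any covariances within $X$ and $Y$, and any hypothesized value of the indirect effect.

Independence cannot be dropped. If $X=Y\sim N(0,I_d)$, the parameter is a squared norm, and its profile likelihood interval has coverage $P(\chi^2_d\le z^2)$. This tends to zero as $d$ grows. The two estimated associations in (1) are generally correlated, so we now create independence by splitting the sample.

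## 3 Our Inference Framework

### 3.1 Quadratic Parameters

Suppose that, after standardization, the sample mean is $N(\mu,I_d)$. The two half-sample means $X,Y$ are then independent and $N(\mu,2I_d)$. For a symmetric matrix $M$, consider

$$
Q(\mu)=c+l^\top\mu+\tfrac12\mu^\top M\mu,\qquad
F(x,y)=c+\tfrac12l^\top(x+y)+\tfrac12x^\top My .
$$

Then $F(\mu,\mu)=Q(\mu)$. We use the interval (3) for $F$, ignoring the fact that the two halves have the same mean.

**Theorem 2.** *For every $d$, $Q$, $\mu$ and $z$, this interval covers $Q(\mu)$ with probability at least $1-\alpha(z)$, and*

$$
\mathbb E_\mu\operatorname{length}I(z)\le 2z\big\{|\nabla Q(\mu)|^2+2\|M\|_F^2\big\}^{1/2}+z^2\|M\|. \tag{4}
$$

*Conversely, any interval, possibly randomized, with coverage at least $3/4$ for all $\mu$ has expected length at least $\{|\nabla Q(\mu)|+\|M\|_F\}/500$ at every $\mu$.*

When $\|M\|_F/|\nabla Q(\mu)|\to0$, the bound (4) is asymptotic to the efficient length $2z|\nabla Q(\mu)|$, so splitting costs nothing to first order. At all other points, for levels of at least 75%, the loss is at most a factor depending only on the level. The proof is in Web Appendix A.

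### 3.2 U-Statistics

We next remove the assumptions of normality and known covariance, with no restriction on dimension. Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_m$ be two independent i.i.d. samples, for instance the halves of one sample. The parameter is $\theta=\mathbb E\,h(X,Y)$. Both the kernel $h$ and the distributions may change with $m$. Write the Hoeffding decomposition as

$$
h(x,y)=\theta+f_1(x)+f_2(y)+k(x,y),
$$

where $f_1,f_2$ have mean zero and $k$ has conditional mean zero given either argument. We use the Euclidean empirical likelihood interval (see Owen, 2001)

$$
I(z)=\Big\{\frac1{m^2}\sum_{i,j}(1+u_i)(1+v_j)h(X_i,Y_j):\ \sum_iu_i=\sum_jv_j=0,\ |u|^2+|v|^2\le z^2\Big\}. \tag{5}
$$

**Condition 1.** The quantity $s^2=m\mathbb Ef_1^2+m\mathbb Ef_2^2+\mathbb Ek^2$ is positive and finite, and

$$
m^2\mathbb Ef_1^4+m^2\mathbb Ef_2^4+\mathbb E\{\mathbb E(k^2\mid X)^2\}+\mathbb E\{\mathbb E(k^2\mid Y)^2\}+\frac{\mathbb Ek^4}{m}=o(ms^4).
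$$

Here $s/m$ is the standard deviation of the U-statistic $m^{-2}\sum h(X_i,Y_j)$. The condition holds if the nonzero terms among $f_1,f_2,k$ have bounded kurtosis. It does not restrict their relative sizes, or the rank or spectrum of $k$.

**Theorem 3.** *Under Condition 1, for every fixed $z>0$,*

$$
\limsup_{m\to\infty}P\{\theta\notin I(z)\}\le\alpha(z).
$$

*The endpoints of (5) differ by $O_P(\|k\|/m)$ from those of the Wald interval computed from the row and column means of $h(X_i,Y_j)$.*

Since arbitrary sequences are allowed, the coverage is uniform over any family on which Condition 1 holds uniformly. When the linear terms dominate, the correction to the Wald interval is negligible. Proofs for the rest of this section are in Web Appendix B.

### 3.3 Smooth Functions of Means

Confounder scores contain estimated denominators, so they are not exactly quadratic. Screening also requires accuracy far into the tails. To handle both, let $Z_1,\dots,Z_n$ be i.i.d. vectors with mean $\mu$, where $n=2m$, and consider a parameter $g(\mu)$. The interval is computed as follows.

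1. Compute the sample mean $\bar Z$, the empirical covariance $\widehat\Sigma$, and the half-sample means $\bar Z_{(1)},\bar Z_{(2)}$.

2. Form the bilinear function
$$
\widehat G(x,y)=g(\bar Z)+\nabla g(\bar Z)^\top\Big(\frac{x+y}2-\bar Z\Big)+\frac12(x-\bar Z)^\top\nabla^2g(\bar Z)(y-\bar Z).
$$

3. Return
$$
I(z)=\Big\{\widehat G\big(\bar Z_{(1)}+m^{-1/2}\widehat\Sigma^{1/2}u,\ \bar Z_{(2)}+m^{-1/2}\widehat\Sigma^{1/2}v\big):|u|^2+|v|^2\le z^2\Big\}. \tag{6}
$$

If $\widehat G$ is undefined, return the real line.

**Condition 2.** For a constant $B$, the following hold.

(i) $Z=\mu+L\widetilde Z$, where $L$ has full column rank and $\widetilde Z$ has mean zero, identity covariance and $|\widetilde Z|\le B$.

(ii) The function $g$ is three times continuously differentiable near $\{\mu+Lw:|w|\le1/B\}$. For $|w|\le1/B$, the second and third derivatives of $\tilde g(w)=g(\mu+Lw)$ have norm at most $B$.

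(iii) $|\nabla\tilde g(0)|+\|\nabla^2\tilde g(0)\|\ge1/B$.

The delta method needs the gradient to stay away from zero. Part (iii) asks this only of the gradient and Hessian together.

**Theorem 4.** *Fix $B$ and a sequence $z_n=o(n^{1/10})$. There is a sequence $\varepsilon_n\to0$ such that, for every distribution and function satisfying Condition 2,*

$$
P\{g(\mu)\notin I(z)\}\le(1+\varepsilon_n)\,\alpha(z)\qquad\text{for all }0\le z\le z_n .
$$

*For fixed $z$, the endpoints of (6) differ from the Wald endpoints $g(\bar Z)\pm z\{\nabla g(\bar Z)^\top\widehat\Sigma\nabla g(\bar Z)/n\}^{1/2}$ by $O_P(1/n)$, uniformly under Condition 2.*

**Comment 1.** Each endpoint of (3), (5) or (6) is an extremum of a quadratic function over a ball. It can be found with one eigendecomposition and a one-dimensional search (Moré and Sorensen, 1983).

**Comment 2.** For fixed $z$, the interval (6) depends on the split only at order $1/n$. It is first-order equivalent to the efficient interval at regular points, and has length $O_P(1/n)$ where the gradient vanishes.

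### 3.4 High-dimensional Confounder Selection

Represent covariate or group $j$ by a vector $b_j=b_j(C_j)$ with nonsingular covariance, such as level indicators or polynomial terms. Define

$$
\phi_j^b=\frac{\operatorname{Cov}(b_j,O)^\top\operatorname{Cov}(b_j)^{-1}\operatorname{Cov}(b_j,E)}{\operatorname{Var}(E)},
$$

and define $\psi^b_j$ from $\phi^b_j$ as in (1). These equal $\phi_j$ and $\psi_j$ whenever $\tau_j$ or $\pi_j$ is an affine function of $b_j$. In particular, they do so for a categorical covariate coded by indicators. Both are rational functions of the mean of

$$
Z_j=(O,\ E,\ b_j,\ b_jO,\ b_jE,\ b_jb_j^\top).
$$

Let $I_j(z)$ be the interval (6) for $\phi^b_j$. The $p$-value for $\phi^b_j=0$ is $\alpha(T_j)$, where $T_j=\inf\{z\ge0:0\in I_j(z)\}$.

**Condition 3.** The outcome lies in $[0,1]$. For a constant $\eta>0$ and every $j$:

(i) The conditional covariance matrix of $(O,E)$ given $C_j$ has eigenvalues at least $\eta$.

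(ii) Every polynomial $w$ of degree at most two in $b_j$ satisfies $|w|\le\|w\|/\eta$ almost surely.

Part (i) is an overlap and residual variation condition. Part (ii) holds for a categorical covariate whose levels have probability at least $\eta^2$. For some $\eta$, it also holds for a polynomial basis of fixed degree in a covariate supported on a bounded interval with density bounded below. Neither part asks that an association be either zero or large.

**Corollary 1.** *Assume Condition 3 and $\log p=o(n^{1/5})$, and fix $q\in(0,1)$. The following hold uniformly, under any dependence among the $p$ covariates.*

*(a) If $\alpha(z)=q/p$, all the intervals $I_j(z)$ cover their scores simultaneously with probability at least $1-q-o(1)$.*

*(b) The procedure of Benjamini and Yekutieli (2001), applied at level $q$ to the $p$-values $\alpha(T_j)$, has false discovery rate at most $q+o(1)$.*

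*(c) For fixed $z$, each interval is within $O_P(1/n)$ of the Wald interval for $\phi_j^b$.*

*The same holds for the ratio scores, with null value one, if their denominators are at least $\eta$.*

**Comment 3.** For a continuous covariate, $\phi_j-\phi^b_j$ is the covariance of the approximation errors of $\tau_j$ and $\pi_j$, divided by $\operatorname{Var}(E)$. Corollary 1 concerns $\phi_j^b$ and does not account for this difference.

## 4 Conclusion

For bilinear functions of independent Gaussian means, the chi-squared approximation of Wilks is an exact bound in every dimension. Splitting the sample carries this bound to quadratic parameters, and asymptotically to U-statistics and smooth functions of means under Conditions 1 and 2. For confounder scores under Condition 3, it gives error control for spurious, weak and strong covariates alike, with no first-order loss for the strong ones.

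The guarantees are two-sided, and the intervals can be conservative near a singular point. They concern the scores themselves. Whether covariates with nonzero marginal scores form a sufficient adjustment set is a separate causal question (Guo, Lundborg and Zhao, 2022). Finally, we do not treat parameters whose gradient and Hessian vanish together, such as a product of three coefficients. Whether a similar inequality holds for these is left open.

## Web Appendix A

This appendix proves the Gaussian results, and then Lemma 1. We start with two deterministic lemmas.

**Lemma 2.** *Let $F$ be bilinear with matrix $A$, and let $J$ be its range on the closed ball of radius $\delta$ about a point $w$.*

*(i) The endpoints of $J$ are within $\delta^2\|A\|/2$ of $F(w)\pm\delta|\nabla F(w)|$.*

*(ii) The interval $J$ contains $F(w)\pm\frac12\max\{\delta|\nabla F(w)|,\ \delta^2\|A\|\}$.*

*Proof.* The increment of $F$ in direction $(u,v)$ is $\nabla F(w)^\top(u,v)+u^\top Av$. On the ball, $|u^\top Av|\le\delta^2\|A\|/2$, which gives (i).

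Take unit vectors with $e^\top Af=\|A\|$. The increments at $\pm\delta(e,f)/\sqrt2$ have average $\delta^2\|A\|/2$, and those at $\pm\delta(e,-f)/\sqrt2$ have average $-\delta^2\|A\|/2$. So $J$ extends at least $\delta^2\|A\|/2$ on each side of $F(w)$. By (i), it also extends at least $\delta|\nabla F(w)|-\delta^2\|A\|/2$. The average of these two bounds is $\delta|\nabla F(w)|/2$. ∎

**Lemma 3.** *Let $H=\{(s,t):c_1s+c_2t+c_3st=0\}$ and $z>0$. On every circle centered at the origin, the points within distance $z$ of $H$ have at least the angular measure of the points with $|t|\le z$.*

*Proof.* If some $c_i$ is zero, $H$ contains a line through the origin and the claim is clear. Otherwise, after reflecting the axes if necessary,

$$
H=\{(s+a)(t+b)=ab\}=\{bs+at=-st\},\qquad a,b>0 .
$$

The *near* branch of this hyperbola passes through the origin. Its two unbounded arms lie in the open second and fourth quadrants, and $bs+at>0$ on both. The *far* branch is connected, unbounded and contained in the open third quadrant.

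Let $r$ be the radius of the circle. If $r\le z$, the whole circle is within distance $z$ of $0\in H$. So assume $r>z$, and put

$$
\beta=\arccos(z/r),\qquad \delta=\frac\pi2-\beta,\qquad \rho=r\sin\beta .
$$

The strip $|t|\le z$ occupies angular measure $4\delta$ on the circle. Say that a point of $H$ *covers* those points of the circle within distance $z$ of it. By the law of cosines, a point of norm $\kappa\rho$ covers a direction at angle $\omega$ from its own exactly when

$$
\cos\omega\ge\tfrac12(\kappa+\kappa^{-1})\sin\beta. \tag{7}
$$

In particular, a point of norm $\rho$ covers all directions within angle $\delta$ of its own.

Choose points $w_1,w_2$ of norm $\rho$, one on each arm of the near branch. Consider the sector between them that contains the first quadrant. It lies in the half-plane $bs+at>0$, so its angle is $\pi-2\gamma$ for some $\gamma\in(0,\pi/4)$.

If $\gamma\le\beta$, both arcs between the directions of $w_1$ and $w_2$ have length at least $2\delta$. The two points then cover measure $4\delta$, and we are done.

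Now assume $\gamma>\beta$. Choose rotated coordinates $(x,y)$ in which the two points are $\rho(\pm\cos\gamma,\sin\gamma)$. The form $st$ has trace zero, so the equation of $H$ becomes

$$
d_1(x^2-y^2)+d_2xy+d_3x+d_4y=0 .
$$

Adding the equations for $w_1$ and $w_2$ gives $d_4=-d_1\kappa\rho$, where $\kappa=\cos2\gamma/\sin\gamma>0$. Hence $w_3=(0,-\kappa\rho)$ lies on $H$. (This is a case of the classical theorem of Brianchon and Poncelet, that a rectangular hyperbola through the vertices of a triangle contains its orthocenter.) Since $w_3$ is a negative multiple of $w_1+w_2$, it satisfies $bs+at<0$. It therefore lies on the far branch.

*Case $\kappa\le1$.* The far branch then contains a point of norm $\rho$, which lies in the third quadrant. Its direction and those of $w_1,w_2$ cut the circle into three arcs, each of length less than $\pi$. In an arc of length $\ell$, the two endpoints cover at least $\min(\ell,2\delta)\ge2\delta\ell/\pi$. The lengths sum to $2\pi$, so the covered measure is at least $4\delta$.

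*Case $\kappa>1$.* Since $\pi/2-\gamma<\delta$, the points $w_1,w_2$ cover all directions within angle $\pi-\gamma-\beta$ of the positive $y$-axis. Moreover,

$$
\tfrac12(\kappa+\kappa^{-1})\sin\beta\le\kappa\sin\beta\le\cos2\gamma\le\cos(\gamma-\beta).
$$

By (7), $w_3$ covers all directions within angle $\gamma-\beta$ of the negative $y$-axis. These two arcs are disjoint, and their total length is $2\pi-4\beta=4\delta$. ∎

### A.1 Proof of Theorem 1

The case $z=0$ is trivial. Separate affine changes of $x$ and $y$ preserve bilinearity. We may therefore assume that $X,Y$ are standard normal and that

$$
F(x,y)=l_1^\top x+l_2^\top y+x^\top Ay .
$$

We must show that the distance from $(X,Y)$ to $\{F=0\}$ exceeds $z$ with probability at most $\alpha(z)$.

Choose a unit vector $e$ with $l_1=|l_1|e$, and put

$$
\xi=e^\top X,\qquad X^\circ=X-\xi e .
$$

Then $l_1^\top X^\circ=0$, so $F(X^\circ,y)=(l_2+A^\top X^\circ)^\top y$. Let $f$ be the unit vector in the direction of $l_2+A^\top X^\circ$, or a fixed unit vector if this is zero. Put

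$$
\zeta=f^\top Y,\qquad Y^\circ=Y-\zeta f .
$$

Then $F(X^\circ,Y^\circ)=0$.

The vector $f$ depends only on $X^\circ$. Given $X^\circ$, the variables $\xi,\zeta,Y^\circ$ are independent, and $\xi,\zeta$ are standard normal. So, given $(X^\circ,Y^\circ)$, the pair $(\xi,\zeta)$ is standard bivariate normal.

Condition on $(X^\circ,Y^\circ)$. The map $(s,t)\mapsto(X^\circ+se,\,Y^\circ+tf)$ is an isometry that sends $(\xi,\zeta)$ to $(X,Y)$. Its composition with $F$ is bilinear and vanishes at the origin, so its zero set $H$ has the form in Lemma 3. Also

$$
\operatorname{dist}\{(X,Y),\{F=0\}\}\le\operatorname{dist}\{(\xi,\zeta),H\}.
$$

The law of $(\xi,\zeta)$ is rotation invariant. Integrating Lemma 3 over the radius shows that the right side exceeds $z$ with conditional probability at most $P(|\zeta|>z)=\alpha(z)$. Taking expectations proves the inequality.

If $A=0$ and $F$ is nonconstant, there is equality. If $A\neq0$, choose means with $|\nabla F(a,b)|\to\infty$ in standardized coordinates. By Lemma 2(i), the endpoints of $\{I(z)-F(a,b)\}/|\nabla F(a,b)|$ converge jointly in law to $N\pm z$, with $N$ standard normal. The noncoverage probability thus tends to $\alpha(z)$. ∎

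### A.2 Proof of Theorem 2

Coverage follows from Theorem 1. In standardized coordinates,

$$
F(\mu+\sqrt2u,\mu+\sqrt2v)=Q(\mu)+\nabla Q(\mu)^\top(u+v)/\sqrt2+u^\top Mv .
$$

At a standard normal point $(u,v)$, the gradient has expected squared norm $|\nabla Q(\mu)|^2+2\|M\|_F^2$. Lemma 2(i) and Jensen's inequality give (4).

For the converse we use the standard mixture argument (Ingster and Suslina, 2003). By sufficiency, consider a randomized interval based on one $N(\mu,I_d)$ observation. Suppose that a random perturbation $\Delta$ has two properties:

- $|Q(\mu+\Delta)-Q(\mu)|\ge t$ with probability at least $1/2$.
- The mixture of $N(\mu+\Delta,I_d)$ is within total variation distance $1/16$ of $N(\mu,I_d)$.

Under the mixture, the interval contains a point at distance at least $t$ from $Q(\mu)$ with probability at least $3/8$. Under $\mu$, it contains both such a point and $Q(\mu)$ with probability at least $3/8-1/16-1/4=1/16$. Its expected length is therefore at least $t/16$.

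First take $\Delta=\pm e/8$ with equal probabilities, where $e$ is a unit vector along $\nabla Q(\mu)$. The two values of $Q$ differ by $|\nabla Q(\mu)|/4$, so $t=|\nabla Q(\mu)|/8$ is allowed. The total variation distance is at most $1/(8\sqrt{2\pi})<1/16$.

Next suppose $M\ne0$. Let $\lambda_i$ be its positive eigenvalues, with orthonormal eigenvectors $e_i$. Replacing $Q$ by $-Q$ if necessary, $\Lambda=(\sum\lambda_i^2)^{1/2}\ge\|M\|_F/\sqrt2$. Take $\Delta=\sum\pm\delta_ie_i$ with independent fair signs and $\delta_i^2=\lambda_i/(8\Lambda)$. Then

$$
Q(\mu+\Delta)-Q(\mu)=\nabla Q(\mu)^\top\Delta+\Lambda/16 .
$$

The first term is symmetric, so $t=\Lambda/16\ge\|M\|_F/23$ is allowed. The chi-squared divergence is $\prod\cosh(\delta_i^2)-1\le e^{1/128}-1$. The total variation distance is at most half its square root, which is below $1/16$.

The expected length is thus at least $\max\{|\nabla Q(\mu)|/128,\ \|M\|_F/368\}$, which implies the stated bound. ∎

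### A.3 Proof of Lemma 1

Let $b$ be a vector of $K$ functions of $C_j$ with mean zero and identity covariance. Let $\sigma_O,\sigma_E$ be the standard deviations of $O,E$. By the central limit theorem, the vectors

$$
U_n=\sqrt n\,\widehat{\operatorname{Cov}}(b,O)/\sigma_O,\qquad V_n=\sqrt n\,\widehat{\operatorname{Cov}}(b,E)/\sigma_E
$$

converge jointly to $(U,V)$. We have $n\sigma_E^2\hat\phi_j=\sigma_O\sigma_EU_n^\top V_n+o_P(1)$. From (2), uniformly over observations,

$$
\sqrt n\,\sigma_E^2\widehat D_j=\sigma_E\,b^\top V_n\,(O-\mu_O)+\sigma_O\,b^\top U_n\,(E-\mu_E)+o_P(1).
$$

The empirical variance of the right side converges to $\sigma_O^2\sigma_E^2(|U|^2+|V|^2+2\rho U^\top V)$, which gives the stated limit. As $K\to\infty$, that limit divided by $\sqrt K$ tends to $\rho/(2+2\rho^2)^{1/2}$ by the law of large numbers. ∎

## Web Appendix B

This appendix proves the asymptotic results. We use two known facts.

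*Lindeberg's replacement bound.* Let $\omega_1,\dots,\omega_m$ be i.i.d. centered vectors in a separable Hilbert space, and let $N$ be a centered Gaussian vector with the same covariance. If the third derivative of $\Psi$ has norm at most one, then, for an absolute constant $C$,

$$
\Big|\mathbb E\Psi\Big(m^{-1/2}\sum_i\omega_i\Big)-\mathbb E\Psi(N)\Big|\le Cm^{-1/2}\,\mathbb E|\omega_1|^3 .
$$

By the Cauchy–Schwarz inequality, the right side tends to zero if $\mathbb E|\omega_1|^2=O(1)$ and $\mathbb E|\omega_1|^4=o(m)$.

*Zaitsev's inequality* (Zaitsev, 1987, Theorem 1.1). Let $S$ be a sum of independent centered vectors in $\mathbb R^d$, each of norm at most $\tau$, and let $N$ be centered Gaussian with the covariance of $S$. For a Borel set $\mathcal A$ with $\lambda$-neighborhood $\mathcal A^\lambda$,

$$
P(S\in\mathcal A)\le P(N\in\mathcal A^\lambda)+C_d\exp(-c_d\lambda/\tau),
$$

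where the positive constants depend only on $d$.

### B.1 Proof of Theorem 3

Normalize so that $\theta=0$ and $s=1$, and put

$$
F(u,v)=\frac1m\sum_{i,j}(1+u_i)(1+v_j)h(X_i,Y_j).
$$

It suffices to find a zero of $F$ with norm at most some fixed $z_1<z$, without the constraints on sums. Indeed, replacing $u_i$ by $(u_i-\bar u)/(1+\bar u)$, and likewise $v_j$, preserves the zero and enforces the constraints. It multiplies the norm by at most $1+O(m^{-1/2})$.

We argue along subsequences. We may assume that $\sqrt m\|f_1\|\to c_1$ and $\sqrt m\|f_2\|\to c_2$, and by symmetry that $c_1\ge c_2$.

*Step 1: reduction to three directions.* If $c_1>0$, let $e=f_1/\|f_1\|$ and $\xi_m=m^{-1/2}\sum e(X_i)$. If $c_1=0$, let $e=0$ and let $\xi_m$ be a standard normal variable independent of the data. Define

$$
k_1(y)=\mathbb E\{e(X)k(X,y)\},\qquad k_0(x,y)=k(x,y)-e(x)k_1(y),
$$

$$
S(y)=m^{-1/2}\sum_ik_0(X_i,y),\qquad G=\sqrt m f_2+S,\qquad V_j=\big(G(Y_j),k_1(Y_j)\big)^\top .
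$$

Note that $\mathbb E\{e(X)k_0(X,y)\}=0$. Given the first sample, the $V_j$ are i.i.d. and centered. Their covariance $\Gamma_m$ is the Gram matrix of $G$ and $k_1$. It is tight, because $\mathbb E\operatorname{tr}\Gamma_m\le1$.

Both $k_1^2$ and $\mathbb E(k_0^2\mid Y)$ are at most $\mathbb E(k^2\mid Y)$. Condition 1 therefore shows that $\mathbb Ee^4$, $\mathbb Ek_1^4$ and $\mathbb E\|k_0(X,\cdot)\|^4$ are $o(m)$, and that $\mathbb Ek_0^4=o(m^2)$. Hence

$$
\mathbb ES(Y)^4\le3\,\mathbb E\{\mathbb E(k_0^2\mid Y)^2\}+\mathbb Ek_0^4/m=o(m),
$$

and $\mathbb E|V_1|^4=o(m)$.

*Step 2: joint limit.* Pass to a subsequence on which $(\xi_m,\Gamma_m)$ converges in law to $(\xi,\Gamma)$. Apply Lindeberg's bound to the vectors $(e(X_i),k_0(X_i,\cdot))$. As test functions, use smooth compactly supported functions of $(\xi_m,\|G\|^2,\langle G,k_1\rangle)$. Viewed as functions of $(\xi_m,S)$, these have third derivatives bounded uniformly in $m$. So the limit is unchanged if $(\xi_m,S)$ is replaced by a Gaussian pair with the same covariance.

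The two components of that pair are uncorrelated, hence independent. Thus $\xi$ is standard normal and independent of $\Gamma$.

If $c_1=0$, then $c_2=0$ and $\mathbb E\|S\|^2\to1$. The Gaussian version of $S$, with covariance eigenvalues $\lambda_i$, satisfies

$$
P(\|S\|^2\le t)\le3\,\mathbb E\exp(-\|S\|^2/t)=3\prod_i(1+2\lambda_i/t)^{-1/2}\le3\Big(1+\frac2t\sum_i\lambda_i\Big)^{-1/2}.
$$

So in this case $\Gamma_{11}>0$ almost surely.

Put $W_m=m^{-1/2}\sum V_j$ and $\widehat\Gamma=m^{-1}\sum V_jV_j^\top$. By the fourth moment bound and Chebyshev's inequality, $\widehat\Gamma-\Gamma_m\to0$ in probability. Applying Lindeberg's bound conditionally on the first sample gives

$$
(\xi_m,W_m,\widehat\Gamma)\Rightarrow(\xi,\Gamma^{1/2}\zeta,\Gamma),
$$

where $\zeta\sim N(0,I_2)$ and $\xi,\zeta,\Gamma$ are independent.

*Step 3: expansion.* For $t\in\mathbb R$ and $w\in\mathbb R^2$, take

$$
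u_i=m^{-1/2}t\,e(X_i),\qquad v_j=m^{-1/2}V_j^\top(\widehat\Gamma^{1/2})^{+}w,
$$

where $+$ denotes the pseudoinverse, and call the resulting value $F_m(t,w)$. Then $|u|\le\{1+o_P(1)\}|t|$, $|v|\le|w|$, and $m^{-1/2}\sum v_jV_j=\widehat\Gamma^{1/2}w$. We claim that, uniformly on compact sets,

$$
F_m(t,w)=c_1(\xi_m+t)+(1,\ \xi_m+t)\big(W_m+\widehat\Gamma^{1/2}w\big)+o_P(1). \tag{8}
$$

For a centered function $d(y)$, which may depend on the first sample, write $\mathcal L(d)=m^{-1/2}\sum_j(1+v_j)d(Y_j)$. Then $\mathcal L(d)=O_P(\|d\|)$ uniformly over bounded $v$. Substituting $h=f_1+f_2+ek_1+k_0$ gives exactly

$$
F=(1+\bar v)\sum_i(1+u_i)f_1(X_i)+(1+\bar u)\mathcal L(\sqrt mf_2)+R\,\mathcal L(k_1)+\mathcal L(S)+t\,\mathcal L(D),
$$

where

$$
R=m^{-1/2}\sum_i(1+u_i)e(X_i),\qquad D(y)=m^{-1}\sum_ie(X_i)k_0(X_i,y).
$$

Here $\bar u,\bar v\to0$, and $\mathbb E\|D\|^2=m^{-1}\mathbb E\{e(X)^2\|k_0(X,\cdot)\|^2\}\to0$. If $c_1>0$, then $R=\xi_m+t+o_P(1)$, and the first sum equals $\sqrt m\|f_1\|R$. If $c_1=0$, then $u=0$, $k_1=0$ and the first sum is $o_P(1)$. This proves (8).

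*Step 4: application of Theorem 1.* By Steps 2 and 3, $F_m$ converges in law, for locally uniform convergence, to $(t,w)\mapsto F_\Gamma(\xi+t,\zeta+w)$, where

$$
F_\Gamma(x,y)=c_1x+(1,x)\,\Gamma^{1/2}y .
$$

Given $\Gamma$, this function is bilinear and vanishes at the origin. It is almost surely nonconstant, since $c_1>0$ or $\Gamma_{11}>0$.

Fix $0<z_3<z_2<z_1<z$. By Theorem 1, the limit function has a zero of norm at most $z_3$ with probability at least $1-\alpha(z_3)$. By Lemma 2(ii), it then takes both signs in the ball of radius $z_2$. Taking both signs on a ball is an open condition. By the portmanteau and intermediate value theorems, $F_m$ has a zero in that ball with probability at least $1-\alpha(z_3)-o(1)$. The corresponding $(u,v)$ has norm at most $z_1$ with probability tending to one. Letting $z_3\uparrow z$ proves the coverage statement.

Finally, on the subspace $\sum u_i=\sum v_j=0$, the function in (5) is bilinear. Its linear part has the Wald interval as its range. Its matrix is $m^{-2}$ times the doubly centered version of $\{k(X_i,Y_j)\}$, so its Frobenius norm is $O_P(\|k\|/m)$. Lemma 2(i) completes the proof. ∎

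### B.2 Proof of Theorem 4

The interval is unchanged by passing to the coordinates $\widetilde Z$. So assume that $\mu=0$, $Z=\widetilde Z$ and $g(0)=0$. The dimension is $\mathbb E|Z|^2\le B^2$. Constants below depend only on $B$.

Choose $R=R_n\to\infty$ with $z_n/R\to0$ and $R=o(m^{1/10})$. Put $X=\sqrt m\bar Z_{(1)}$, $Y=\sqrt m\bar Z_{(2)}$, and

$$
F(x,y)=\tfrac12\sqrt m\,\nabla g(0)^\top(x+y)+\tfrac12x^\top\nabla^2g(0)\,y,\qquad
\widehat F(x,y)=m\,\widehat G\Big(\frac x{\sqrt m},\frac y{\sqrt m}\Big).
$$

Let $\mathcal E$ be the event that $|X|,|Y|\le R/2$ and $\|\widehat\Sigma-I\|\le m^{-1/4}$. Hoeffding's inequality gives $P(\mathcal E^c)\le C\exp(-cR^2)$.

The construction of $\widehat G$ is linear in $g$. For a quadratic $g(w)=l^\top w+\frac12w^\top Mw$, direct expansion gives $\widehat G(x,y)=\frac12l^\top(x+y)+\frac12x^\top My$, whatever the value of $\bar Z$. In general, the remainder after the quadratic Taylor polynomial of $g$ has $k$th derivative at most $C|w|^{3-k}$, for $k=0,1,2$. Hence on $\mathcal E$, for large $n$,

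$$
|\widehat F(x,y)-F(x,y)|\le CR^3m^{-1/2}\qquad\text{whenever }|x|,|y|\le R. \tag{9}
$$

Let $T$ be the distance from $(X,Y)$ to $\{F=0\}$, and let $w$ be a nearest zero. Put $\delta=C'R^{3/2}m^{-1/4}$ for a large constant $C'$. Suppose that $\mathcal E$ holds and

$$
T\le z(1-m^{-1/4})-\delta .
$$

The ball of radius $\delta$ about $w$ then lies within distance $z$ of $(X,Y)$, so (9) applies on it.

By Condition 2(iii), either $\|\nabla^2g(0)\|\ge1/(2B)$ or $|\nabla g(0)|\ge1/(2B)$. In the second case, $|\nabla F(w)|\ge c\sqrt m$. In both cases, for $C'$ large, Lemma 2(ii) shows that $F$ takes values above $CR^3m^{-1/2}$ and below $-CR^3m^{-1/2}$ on the ball. By (9), $\widehat F$ has a zero there.

This zero is within distance $z(1-m^{-1/4})$ of $(X,Y)$. The eigenvalues of $\widehat\Sigma^{1/2}$ are at least $1-m^{-1/4}$, so the zero has the form $(X+\widehat\Sigma^{1/2}u,\,Y+\widehat\Sigma^{1/2}v)$ with $|u|^2+|v|^2\le z^2$. Therefore $0\in I(z)$.

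Distance to a fixed set is 1-Lipschitz. Zaitsev's inequality with $\lambda=m^{-1/4}$ and $\tau=2B/\sqrt m$, followed by Theorem 1, gives

$$
P(T>t+m^{-1/4})\le\alpha(t)+C\exp(-cm^{1/4}).
$$

This also holds for $t<0$, where $\alpha(t)>1$. With $\epsilon=(1+z_n)m^{-1/4}+\delta$, we conclude that

$$
P\{0\notin I(z)\}\le\alpha(z-\epsilon)+C\exp(-cR^2).
$$

The normal hazard rate is at most $1+z$ on $(-\infty,z]$. So $\alpha(z-\epsilon)\le\exp\{(1+z)\epsilon\}\,\alpha(z)$, and

$$
(1+z_n)\epsilon\le CR^{5/2}m^{-1/4}\to0 .
$$

Also $\exp(-cR^2)=o\{\alpha(z_n)\}$, because $R\to\infty$ and $z_n/R\to0$. This proves the coverage bound.

For fixed $z$, the last term of $\widehat G$ is $O_P(1/n)$ uniformly over the ball in (6). The range of the other two terms is exactly the Wald interval. ∎

### B.3 Proof of Corollary 1

We verify Condition 2 with $B$ depending only on $\eta$, dropping the index $j$. The scores and intervals are unchanged by invertible affine recodings of $b$. So assume that $b$ has mean zero and identity covariance. Condition 3(ii) then gives $|b|\le1/\eta$.

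*Part (i).* A centered linear combination of the entries of $Z$ has the form $w=w_0+w_1O+w_2E$, where $w_0$ is quadratic in $b$ and $w_1,w_2$ are affine. Suppose $\|w\|=1$. Then

$$
1\ge\mathbb E\operatorname{Var}(w\mid C)\ge\eta(\|w_1\|^2+\|w_2\|^2).
$$

Hence $\|w_0\|\le1+2\eta^{-1/2}$, and Condition 3(ii) gives $|w|\le(1+4\eta^{-1/2})/\eta$. Since $w$ was arbitrary, this bounds $|\widetilde Z|$.

*Part (ii).* The vector $Z$ is bounded, so $\|L\|$ is bounded. The scores are rational functions of its mean. At the true mean, their denominators are $\det\operatorname{Cov}(b)=1$, $\mu_E(1-\mu_E)\ge\eta$ and, for the ratio score, a quantity assumed to be at least $\eta$. Their derivatives are therefore bounded on a neighborhood whose radius depends only on $\eta$.

*Part (iii).* Put

$$
(r_1,r_2)^\top=\operatorname{Cov}\{(O,E)\mid C\}^{-1}(O-\tau,\ E-\pi)^\top .
$$

Let $\ell$ be the first entry of $b$, and define $\Delta_k=\mathbb E(Z\ell r_k)=L\,\mathbb E(\widetilde Z\ell r_k)$. By Bessel's inequality,

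$$
|\mathbb E(\widetilde Z\ell r_k)|\le\|\ell r_k\|\le\eta^{-1/2}.
$$

Moving the mean of $Z$ by $s\Delta_1+t\Delta_2$ adds $s$ to the first entry of $\mathbb E(bO)$ and $t$ to the first entry of $\mathbb E(bE)$. It changes nothing else. Thus

$$
\frac{\partial^2\phi^b}{\partial s\,\partial t}=\frac1{\operatorname{Var}(E)}\ge4,
$$

and $\|\nabla^2\tilde g(0)\|\ge4\eta$ for the difference score.

On the same plane, $\phi^b=\chi(\psi^b)$, where $\chi(x)=\mu_O(x-1)/(1-\mu_E+\mu_Ex)$. At the true value, the denominator equals $\mu_O/(\mu_O-\mu_E\phi^b)$. It is bounded away from zero because $\mu_O\ge\operatorname{Var}(O)\ge\eta$ and $\phi^b$ is bounded. So $\chi'$ and $\chi''$ are bounded there, and

$$
4\le\chi'\,\partial_s\partial_t\psi^b+\chi''\,\partial_s\psi^b\,\partial_t\psi^b .
$$

The gradient and Hessian of the ratio score therefore cannot both be small. This completes the verification of Condition 2.

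Let $H_p=\sum_{k\le p}1/k$, and choose $z_n$ with $\alpha(z_n)=q/(pH_p)$. Then $z_n^2=O(1+\log p)=o(n^{1/5})$, so Theorem 4 applies. It gives (c) directly, and (a) by the union bound.

For (b), let $t_k=kq/(pH_p)$ be the thresholds of the procedure. For a true null $j$, Theorem 4 gives $P\{\alpha(T_j)\le t_k\}\le(1+\varepsilon_n)t_k$. Let $K_j$ be the smallest $k\le p$ with $\alpha(T_j)\le t_k$, with $K_j=\infty$ if there is none. If $j$ is selected, at least $K_j$ covariates are selected. Its contribution to the false discovery rate is thus at most

$$
\mathbb E\frac1{K_j}=\sum_{k<p}\frac{P\{\alpha(T_j)\le t_k\}}{k(k+1)}+\frac{P\{\alpha(T_j)\le t_p\}}p\le(1+\varepsilon_n)\frac qp .
$$

Summing over the true nulls proves (b). ∎
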